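# A torus without periodicity: The topology of de-correlating grid cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid cells within a module differ slightly in spacing and orientation. Dasbehera, Dogra, and Redman (2025) showed that this makes the population vector de-correlate with distance. Such a module never repeats a state, which removes the usual explanation for the torus found in recordings. We ask what shape its activity has in arenas large enough for the de-correlation to be complete. We study noise-free three-cosine grid cells with uniform phases and Gaussian variability in their wave vectors.

For an infinite population in the whole plane, with equal relative variability of at most 0.2 in spacing and orientation, we determine the Vietoris–Rips complex at every correlation threshold. It is homotopy equivalent to a torus from the height of the first correlation peak down to zero, and is contractible otherwise. For any two variabilities and thresholds of at least 1/3, an infinite population has the persistent homology of the torus times the arena, with the arena seen at the resolution of the de-correlation. This holds up to an explicit error, which is independent of size for arenas without narrow parts. At the measured variability, an annular arena 4.4 m across carries the homology classes of a three-dimensional torus. Finally, when both variabilities are positive, a large random population of $N$ cells with high probability retains this structure up to an arena radius exponential in $N$, and loses it at a larger exponential radius.

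## Author Summary

The activity of a grid module is thought to form a torus because it repeats as an animal moves. Small differences between cells destroy this repetition, and the resulting loss of correlation has been proposed as a code for distance. One might expect that a module has to give up the torus to use this code. We prove, in an idealized model, that a large population does not. The torus needs only neighboring grid fields to evoke similar activity. The slow de-correlation then adds a second structure, which records the shape of the environment.

## 1 Introduction

Persistent homology, applied to grid cells from a single module, reveals the two loops and one cavity of a torus [1]. The standard explanation is periodicity. If all cells share a lattice, then locations that differ by a lattice vector evoke the same population vector, and identifying them rolls the plane into a torus.

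Redman et al. (2025) found that cells in a module do not share a lattice exactly [2]. Dasbehera et al. (2025) then showed that this variability makes the peaks of the population vector correlation decay, and proposed that the decay encodes distance [3]. They point out that the variability and the torus were found in the same recordings. However, the open field in those recordings was 1.5 m wide, so that little de-correlation could occur. In a small arena, a heterogeneous module is a small perturbation of a periodic one, and the stability of persistent homology [4] preserves the torus. This argument gives nothing once the correlation has decayed, which is the regime that the distance code uses.

We therefore ask, what is the shape of the activity of a module that has fully de-correlated? Taken literally, the answer is a copy of the arena, since no two locations evoke the same activity. We show that persistent homology gives a different answer.

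First, we separate the correlation into a phase and an envelope (Sec. 2.1). We then compute the topology exactly, at all scales, for balanced variability in the plane (Sec. 2.2). Next, we show that in general it is approximately the product of the torus with the arena (Sec. 2.3). Finally, we find the order of the logarithm of the arena size at which a finite population loses the torus (Sec. 2.4). Proofs are given in Sec. 4.

## 2 Results

### 2.1 Population vector correlation separates into a phase and an envelope

We measure length in units of the grid spacing $\lambda$ and identify the plane with $\mathbb C$. Let $\Lambda=\mathbb Z+\mathbb Ze^{i\pi/3}$, let $\mathbb T=\mathbb R^2/\Lambda$, and write $[x]\in\mathbb T$ for the *phase* of a location $x$. Let $k_1,k_2,k_3$ be shortest reciprocal lattice vectors with sum zero. Their length is $\kappa=4\pi/\sqrt3$. We use the three-cosine ratemaps [5] simulated in [3], standardized to mean zero and variance one:

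$$G(x)=\sqrt6\,c\big((1+z)x+\phi\big),\qquad c(p)=\frac13\sum_{j=1}^3\cos(k_j\cdot p).\tag{1}$$

Here $\phi$ is uniform on $\mathbb T$. The real and imaginary parts of $z$ are centered Gaussians with standard deviations $\sigma_\lambda/\lambda$ and $\sigma_\theta$ (in radians). All three are independent. This is the first-order model of spacing and orientation variability used in the theory of [3]. We set

$$\epsilon^2=\tfrac12\left[(\sigma_\lambda/\lambda)^2+\sigma_\theta^2\right],$$

and call the variability *balanced* if $\sigma_\theta=\sigma_\lambda/\lambda$.

Location enters Eq. 1 twice. We separate its two roles by defining $F(p,y)=\sqrt6\,c(p+zy+\phi)$, so that $G(x)=F([x],x)$. Averaging over $\phi$ removes products of different waves, and averaging over $z$ gives a Gaussian characteristic function. Hence $\mathbb E[F(p,y)F(p',y')]=K(p-p',y-y')$, where

$$K(p,y)=\frac13\sum_j\cos(k_j\cdot p)\,e^{-Q_j(y)},\qquad Q_j(y)=\tfrac12\Big[(\sigma_\lambda/\lambda)^2(k_j\cdot y)^2+\sigma_\theta^2(k_j^\perp\cdot y)^2\Big].\tag{2}$$

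In an infinite population, the correlation between population vectors at displacement $x$ is $C(x)=K([x],x)$. We call $E(y)=K(0,y)$ the *envelope*. It satisfies $K(p,y)\le E(y)$, and it equals $C$ on $\Lambda$. It is the fundamental-harmonic part of the de-correlation curve in [3], except for a factor of two in the exponent, which arises because [3] autocorrelates the population mean.

The three numbers $Q_j(y)$ have mean $\kappa^2\epsilon^2|y|^2/2$, and each lies between zero and twice this mean. Convexity of the exponential gives

$$e^{-\kappa^2\epsilon^2|y|^2/2}\le E(y)\le\tfrac12\big(1+e^{-\kappa^2\epsilon^2|y|^2}\big).\tag{3}$$

For an arena $\Omega\subset\mathbb R^2$ and a threshold $\rho<1$, the *correlation complex* $R_\rho(\Omega)$ has a simplex for every finite set of locations whose pairwise correlations exceed $\rho$. This is the Vietoris–Rips complex of the population vectors at angular scale $\alpha=\arccos\rho$. It grows as $\rho$ is lowered, and its barcode records the ranges over which homology classes persist.

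### 2.2 The torus survives complete de-correlation

For balanced variability, $C(x)=c(x)e^{-\kappa^2\epsilon^2|x|^2/2}$, so distant population vectors become orthogonal. Let $\rho_1=\max_{2/3\le s\le4/3}C(s)$ be the height of the first correlation peak along a lattice axis.

**Theorem 1.** *Let the variability be balanced, with $0<\epsilon\le1/5$. Then there are homotopy equivalences*

$$R_\rho(\mathbb R^2)\simeq\begin{cases}\text{a point},&\rho_1\le\rho<1,\\ \mathbb T,&0\le\rho<\rho_1,\\ \text{a point},&\rho<0.\end{cases}$$

*The inclusions within the middle range are homotopy equivalences.*

Thus, apart from the connected component, the barcode has exactly three bars. Two loops and one cavity appear together at the first correlation peak and disappear together at zero correlation. The infinitely many later peaks create no further bars, however short. Within this range of $\epsilon$, greater variability delays the birth of the torus and leaves its death unchanged.

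### 2.3 De-correlation multiplies the torus by the arena

We now allow any $\sigma_\lambda,\sigma_\theta\ge0$ and any arena. Set $\rho_0=0$ for balanced variability and $\rho_0=1/3$ otherwise. We need three descriptions of the arena.

- The *envelope complex* $P_\rho(\Omega)$ is defined like $R_\rho(\Omega)$, with $E$ in place of $C$. It is the arena seen at resolution $D(\rho)=\sup\{|y|:E(y)>\rho\}$. For balanced variability, it is the ordinary Euclidean Vietoris–Rips complex of $\Omega$ at scale $D(\rho)$.
- The set $\Omega^-$ consists of the centers of closed unit discs contained in $\Omega$. The set $\Omega^+_\rho$ consists of the points within $D(\rho)/\sqrt3$ of $\Omega$.
- The number $h<\infty$ is such that, within distance $h$ of any point of $\Omega$, the arena contains a point of every phase. The covering radius of $\Lambda$ is $1/\sqrt3$, so $h=2/\sqrt3$ works for every union of closed discs of radius $1/\sqrt3$, however large. We set $\eta=\kappa\epsilon h$.

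**Theorem 2.**

*(a) If $\rho_0\le\rho'\le\rho<C(1)$, then the inclusion $\mathbb T\times\Omega^-\to\mathbb T\times\Omega^+_{\rho'}$ factors, up to homotopy, through the inclusion $R_\rho(\Omega)\to R_{\rho'}(\Omega)$.*

*(b) If $0<\alpha\le\arccos\rho_0-2\eta$, then there are maps*

$$R_{\cos\alpha}(\Omega)\to\mathbb T\times P_{\cos\alpha}(\Omega)\to R_{\cos(\alpha+2\eta)}(\Omega)\to\mathbb T\times P_{\cos(\alpha+2\eta)}(\Omega).$$

*Up to homotopy, they commute with increasing $\alpha$, and any two consecutive maps compose to the inclusion.*

Part (a) guarantees that classes of the product are present. Part (b) says that the two filtrations agree up to an angle $2\eta$. Let $\beta_n$ be the rank of $H_n(R_{\cos\alpha}(\Omega))\to H_n(R_{\cos\alpha'}(\Omega))$ over a field. This counts the $n$-dimensional bars that cover $[\alpha,\alpha']$.

**Corollary.** *Let $\kappa\epsilon<\alpha\le\alpha'\le\arccos\rho_0$.*

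- **(P1)** *If $\Omega$ is convex and contains a closed unit disc, and $\alpha'\ge\alpha+2\eta$, then $(\beta_n)=(1,2,1,0,\dots)$.*
- **(P2)** *If $\Omega$ is a closed annulus of width at least 2, with inner radius greater than $D(\cos\alpha')/\sqrt3$, then $(\beta_n)\ge(1,3,3,1,0,\dots)$ term by term. Equality holds if the variability is balanced and $\alpha'\ge\alpha+2\eta$.*

These bounds are informative at the average measured variability, $\sigma_\lambda=0.02$ m and $\sigma_\theta=0.5^\circ$ [2, 3]. With $\lambda=0.5$ m, we have $\kappa\epsilon\approx0.21$. In every circular arena of radius at least 0.5 m, the torus bars therefore cover the angles $[0.22,1.23]$. No other bar covers more than $0.49$ of this interval.

For the same parameters, Eq. 3 gives $D(3/4)<2$ m. In an annulus with radii 1.2 m and 2.2 m, the classes of a *three-dimensional* torus thus persist from correlation $0.97$ down to at least $0.75$, although the activity itself is a surface. In contrast, a homogeneous module has $E\equiv1$ and $\eta=0$. Theorem 2(b) then gives a two-dimensional torus in this annulus for all $0\le\rho<1$.

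### 2.4 Finite populations keep the torus over an exponentially large range

For $N$ cells drawn independently from Eq. 1, define $R^N_\rho(\Omega)$ by thresholding

$$C_N(x,x')=1-\frac1{2N}\sum_{i=1}^N\big(G_i(x)-G_i(x')\big)^2,$$

whose expectation is $C(x-x')$. This is the Vietoris–Rips complex of the population vectors under Euclidean distance.

**Theorem 3.** *Fix $\sigma_\lambda,\sigma_\theta>0$ and $0<\delta<1$. There are constants $0<\gamma_1<\gamma_2$ such that the following hold with probability tending to one as $N\to\infty$.*

*(a) If $\Omega$ lies in the disc $|x|\le e^{\gamma_1N}$, then $R_{\rho+\delta}(\Omega)\subset R^N_\rho(\Omega)\subset R_{\rho-\delta}(\Omega)$ for all $\rho<1-\delta$.*

*(b) If $\Omega$ contains the disc $|x|\le e^{\gamma_2N}$, then the inclusion $R^N_\rho(\Omega)\to R^N_{\rho-\delta}(\Omega)$ is null-homotopic for all $\rho<1$.*

For fixed positive variabilities with $C(1)>\rho_0$, the number of cells needed for a long-lived torus in a circular arena is therefore of the order of the logarithm of its radius.

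## 3 Discussion

In our model, the torus rests on two properties. Locations one grid spacing apart are strongly correlated, which creates the loops. Correlated locations have nearby phases however far apart they are, which prevents the loops from being filled. De-correlation harms neither property. What eventually removes the torus from a finite population is that its cells pass close to every combination of firing rates.

Kang et al. (2021) [6] and di Sarra et al. (2025) [7] used simulations to study when the grid cell torus can be detected in noisy activity. We are not aware of an earlier result on its topology under complete de-correlation. Place cell activity is known to carry the topology of the environment [8]. Yao and Yoon (2025) recovered this topology from one periodic module by lifting time-ordered trajectories [9]. Theorem 2 shows that a heterogeneous module carries it in its unordered population vectors. Topologically, the module resembles a periodic module combined with a code of broad place fields.

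Several of our tools are borrowed. Treating phase and position as independent coordinates follows the superspace description of incommensurate crystals [10]. We also use Hausmann's crushing argument [11], the rounding argument behind stability [4], and the covering argument for random Fourier features [12]. The removal of long edges in Theorem 1 is related to Zaremsky's link criterion [13] and Virk's local domination [14], which give contractibility of lattice complexes at sufficiently large scales. Theorem 1 requires every scale, in a space that mixes a lattice with a continuous phase.

**Limitations.** The exact barcode is proved only for balanced variability in the whole plane. The measured variability is not balanced, and for it we have only the approximate description in Theorem 2. We assume noise-free rates at all locations, and we do not analyze the projection onto principal components that is often applied to recordings. The constants in Theorem 3 are too crude to give useful cell counts. Theorem 2(a) extends to other tuning curves (Sec. 4.4), but Theorems 1 and 2(b) use the three-cosine form.

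**Future directions.** Decaying correlation could also arise from a path integration error shared by all cells. In that case, every population vector would remain on the torus of a homogeneous module. The additional classes in **P2** thus distinguish the two explanations in principle. Such a test should exclude cells tuned to head direction, which can supply a third circle of their own [6].

## 4 Materials and Methods

### 4.1 Two topological tools

All our complexes are *flag*, meaning that a finite set is a simplex when its elements are pairwise adjacent. We count each vertex as adjacent to itself. The *link* of an edge $ab$ is the flag complex on the other vertices adjacent to both $a$ and $b$. Two simplicial maps are *contiguous* if their images of each simplex lie in a common simplex, in which case they are linearly homotopic. Compact sets lie in finite subcomplexes, so by Whitehead's theorem it suffices to perform homotopies on finite subcomplexes.

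**Lemma 1** (after [11]). *Let $Y$ be the flag complex of an open adjacency relation on a space $V$. Let $f_u$, $u\in[0,1]$, be a strong deformation retraction of $V$ onto $V_0$ such that every $f_u$ preserves adjacency. Then the subcomplex spanned by $V_0$ includes into $Y$ as a homotopy equivalence.*

*Proof.* On a finite subcomplex, openness makes $f_u$ and $f_{u'}$ contiguous for $u'$ near $u$. Finitely many linear homotopies therefore join the identity to the retraction, and they fix the simplices spanned by $V_0$. ∎

**Lemma 2.** *Let $Y_0\subset Y_1$ be flag complexes with the same vertices. Suppose that, in every flag complex $Y$ between them, each edge not in $Y_0$ has a contractible link. Then $Y_0\to Y_1$ is a homotopy equivalence.*

*Proof.* Adding an edge $ab$ with link $L$ attaches the join $ab*L$ along the suspension of $L$. Both are contractible. Adding any finite number of edges is thus a homotopy equivalence, which suffices. ∎

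### 4.2 Correlated locations have nearby phases

Write $\theta_j=k_j\cdot q$. This identifies points $q\in\mathbb R^2$ with triples of sum zero, and $\Lambda$ with the triples in $(2\pi\mathbb Z)^3$. Let

$$B=\{q:\ c(q)>0\text{ and }|\theta_j|<\pi\text{ for all }j\},\qquad\psi=-\log c\ \text{ on }B.$$

**Lemma 3.** *The set $B$ is convex, and $\{c>0\}=B+\Lambda$. The function $\psi(q)-\kappa^2|q|^2/4$ is convex on $B$. For $q\in B$ and each unit vector $e\in\Lambda$, we have $|q\cdot e|<1/3$.*

*Proof.* Since the $\theta_j$ sum to zero, $3c=4\prod_j\cos(\theta_j/2)-1$. On the Voronoi cell of $\Lambda$, all $|\theta_i-\theta_j|\le2\pi$. Hence every $|\theta_j|\le4\pi/3$, and at most one $|\theta_j|$ exceeds $\pi$. The product is therefore positive there only if all $|\theta_j|<\pi$. This proves $\{c>0\}=B+\Lambda$.

Where all $|\theta_j|<\pi$, the function $f=-\sum_j\log\cos(\theta_j/2)\ge0$ has Hessian at least $\frac14\sum_jk_jk_j^T=\frac38\kappa^2I$. So $B=\{f<\log4\}$ is convex. Moreover, $\psi=g(f)$, where $g'(f)=4/(4-e^f)$ is increasing and at least $4/3$. The Hessian of $\psi$ is thus at least $\frac12\kappa^2I$.

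Finally, $B$ is convex and symmetric about the line $\mathbb Re$, so it contains its projection onto that line. On the line, $c(se)=(1+2\cos2\pi s)/3$ vanishes at $s=\pm1/3$. ∎

**Lemma 4.** *There is an open, convex, centrally symmetric set $W$ with $3W\cap\Lambda=\{0\}$ such that, whenever $K(p,y)>\rho_0$, the phase $p$ has a representative in $W$. Moreover, $K(uq,y)\ge K(q,y)$ for $q\in W$ and $0\le u\le1$.*

*Proof.* For balanced variability, $K(p,y)=c(p)E(y)$, and we take $W=B$. Every nonzero $\ell\in\Lambda$ has $\ell\cdot e\ge1$ for some unit $e\in\Lambda$, so $\ell\notin3B$.

Otherwise, take $W=\{q:|\theta_j|<2\pi/3\text{ for all }j\}$, for which $3W\cap\Lambda=\{0\}$. Suppose $K(p,y)>1/3$, and reduce the angles $k_j\cdot p$ to values $\theta_j\in(-\pi,\pi]$. The positive parts of their cosines sum to more than 1, so at least two cosines are positive.

- If all three are positive, then all $|\theta_j|<\pi/2$. Their sum is a multiple of $2\pi$, so it is zero.
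- If only two are positive, say the first two, then concavity gives $2\cos\frac{|\theta_1|+|\theta_2|}2>1$. Hence $|\theta_1|+|\theta_2|<2\pi/3$, and we use the triple $(\theta_1,\theta_2,-\theta_1-\theta_2)$.

In each case, $p$ has a representative in $W$. The last assertion follows from Eq. 2, because all $|\theta_j|<\pi$ on either choice of $W$. ∎

For $\rho_0\le\rho<1$, let $X_\rho$ be the flag complex on $\mathbb T\times\Omega$ with adjacency $K(p-p',y-y')>\rho$. The map $x\mapsto([x],x)$ identifies $R_\rho(\Omega)$ with a subcomplex of $X_\rho$. Let $\widetilde X_\rho$ be the flag complex on $\mathbb R^2\times\Omega$ in which $(q,y)$ and $(q',y')$ are adjacent when

$$q-q'\in W\quad\text{and}\quad K(q-q',y-y')>\rho.$$

By Lemma 4, the phase difference along an edge of $X_\rho$ has a unique representative in $W$. Around a triangle, these representatives sum to a point of $3W\cap\Lambda=\{0\}$. Each simplex therefore lifts uniquely once one vertex is lifted, and $\widetilde X_\rho\to X_\rho$ is a covering with deck group $\Lambda$.

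The affine extension of $(q,y)\mapsto q$ descends to a continuous *phase map* $\Phi:X_\rho\to\mathbb T$, compatible with changes of $\rho$. We will use the standard fact that an equivariant map of $\Lambda$-coverings which is a homotopy equivalence descends to a homotopy equivalence.

### 4.3 Deriving the complete barcode

We prove Theorem 1. If $\rho<0$, then, since $C(x)\to0$ at infinity, a sufficiently distant location is adjacent to all vertices of any given finite subcomplex. Hence $R_\rho(\mathbb R^2)$ is contractible.

Let $0\le\rho<1$, and let $\widetilde R$ be the preimage of $R_\rho(\mathbb R^2)$ in $\widetilde X_\rho$. Its vertices are the pairs $v=(q_v,x_v)$ whose *label* $\ell_v=x_v-q_v$ lies in $\Lambda$. Two vertices are adjacent exactly when

$$\Psi(v-v')<-\log\rho,\qquad\Psi(q,x)=\psi(q)+A|x|^2,\qquad A=\kappa^2\epsilon^2/2,$$

where $\psi=\infty$ outside $B$ and $-\log0=\infty$. The *span* of an edge is $|\ell_v-\ell_{v'}|\in\{0,1,\sqrt3,2,\sqrt7,3,\dots\}$.

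**Step 1: edges of span at least 2 do not change the homotopy type.** Fix a span $t\ge2$. Let $Y$ be a flag complex formed from all edges of $\widetilde R$ of span less than $t$ and some edges of span $t$. Let $ab$ be an edge of $Y$ of span $t$. We show that its link is contractible.

Set $m=(a+b)/2$ and $\ell_m=(\ell_a+\ell_b)/2$. Let $w$ be adjacent in $Y$ to both $a$ and $b$, allowing $w=a$ or $w=b$. Then $q_w-q_m\in B$. Lemma 3 and the parallelogram law give

$$\Psi(w-m)\le\bar\Psi-\frac A4\left(|x_a-x_b|^2+\frac{|q_a-q_b|^2}{2\epsilon^2}\right)\le\bar\Psi-\frac{25}{108}At^2,\qquad|\ell_w-\ell_m|^2\le\frac34t^2,\tag{4}$$

where $\bar\Psi=\frac12[\Psi(w-a)+\Psi(w-b)]<-\log\rho$. The second inequality is Cauchy–Schwarz, applied to $t\le|x_a-x_b|+|q_a-q_b|$, together with $1+2\epsilon^2\le27/25$.

If $\ell_m\in\Lambda$, then $m$ is a vertex. By Eq. 4, it is adjacent to every such $w$ with span less than $t$. The link is then a cone with apex $m$. This covers $t=2$.

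Otherwise, $t=\sqrt7$ or $t\ge3$. Each nonzero class of $\Lambda/2\Lambda$ contains a unit vector, so there is a unit $e\in\Lambda$ for which both $m_\pm=m\pm(0,e/2)$ are vertices. Define

$$s(w)=(\ell_w-\ell_m)\cdot e\in\tfrac12\mathbb Z,\qquad M=\frac{25}{108}t^2-\frac7{12}.$$

By Lemma 3, $(x_w-x_m)\cdot e$ differs from $s(w)$ by less than $1/3$. Expanding the squares and using Eq. 4,

$$\Psi(w-m_\pm)\le\bar\Psi-A\,[M\pm s(w)],\qquad|\ell_w-\ell_{m_\pm}|^2\le\tfrac34t^2+\tfrac14\mp s(w).$$

Since $M<(t^2-1)/4$, the condition $\pm s(w)\ge-M$ makes $w$ adjacent to $m_\pm$ with span less than $t$. It follows that

$$w\text{ is not adjacent to }m_\pm\text{ in }Y\quad\Longrightarrow\quad\pm s(w)<-t/2.\tag{5}$$

Indeed, for $t\ge3$ we have $M\ge t/2$. For $t=\sqrt7$ we have $M=28/27$, and an element of $\frac12\mathbb Z$ below $-M$ is at most $-3/2<-\sqrt7/2$.

Because $|s(a)|=|s(b)|\le t/2$, Eq. 5 places both $m_+$ and $m_-$ in the link. Because $|s(m_\pm)|=1/2$, they are adjacent to each other. No simplex of the link contains both a vertex with $s<-t/2$ and a vertex with $s>t/2$, as their span would exceed $t$. The link is thus the union of the closed stars of $m_+$ and $m_-$ within it. Both stars are cones, and by the flag property so is their intersection. Hence the link is contractible.

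Applying Lemma 2 to each $t$ in turn, we may keep only the edges of span at most $\sqrt3$.

**Step 2: reduction to the lattice.** For $\ell\in\Lambda$ with $|\ell|\le\sqrt3$, let $U_\ell=\{q\in B:C(\ell+q)>\rho\}$. These are the allowed differences in $q$ along an edge with label difference $\ell$. Each $U_\ell$ is convex, since $\Psi$ is convex. It is also symmetric about $\mathbb R\ell$ for $\ell\ne0$. So, if nonempty, it contains a real multiple of $\ell$.

If $\mu i\sqrt3\in U_{i\sqrt3}$ for a real $\mu$, then $|\mu|<1/4$ and

$$3c(\mu)=1+2\cos2\pi\mu\ge\cos4\pi\mu+2\cos2\pi\mu=3c(\mu i\sqrt3).$$

The envelope is also larger at $1+\mu$ than at $(1+\mu)i\sqrt3$, so $\mu\in U_1$. By sixfold symmetry, there is therefore a single real $\mu$ with $\mu\ell\in U_\ell$ for every nonempty $U_\ell$.

Move each $q_v$ along a straight line to $\mu\ell_v$, keeping its label fixed. This preserves adjacency by convexity. Lemma 1 reduces $\widetilde R$ to a flag complex on $\Lambda$. If $U_1$ is empty, this complex has no edges. Otherwise it has all edges of length 1, and possibly all edges of length $\sqrt3$. The set $U_1$ is nonempty exactly when $\rho<\rho_1$.

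**Step 3: the remaining complexes.** If $\rho\ge\rho_1$, then $\widetilde R$ has one contractible component for each label. The deck group permutes these freely and transitively, so $R_\rho(\mathbb R^2)$ is contractible.

If $\rho<\rho_1$, the edges of length 1 give the triangulated plane, which is contractible. For an edge of length $\sqrt3$, choose coordinates placing its ends at $\pm i\sqrt3/2$. The only other lattice points within $\sqrt3$ of both ends are $\pm1/2$ and $\pm3/2$. Its link is always a subpath of $-\frac32,-\frac12,\frac12,\frac32$ containing the middle edge. By Lemma 2, $\widetilde R$ is contractible.

The equivariant map $q:\widetilde R\to\mathbb R^2$ is thus a homotopy equivalence, and so is $\Phi:R_\rho(\mathbb R^2)\to\mathbb T$. Since $\Phi$ commutes with the inclusions, these are homotopy equivalences too. ∎

### 4.4 Deriving the product structure

**Proof of Theorem 2(a).** Let $\bar x:R_{\rho'}(\Omega)\to\mathbb R^2$ be the affine map sending each vertex to its location. By Carathéodory's theorem, a point in its image has the form $y=\sum_{i=1}^3u_ix_i$, a convex combination of pairwise adjacent locations. Since $C\le E$,

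$$\sum_iu_i|x_i-y|^2=\sum_{i<j}u_iu_j|x_i-x_j|^2\le D(\rho')^2/3.$$

Thus $(\Phi,\bar x)$ maps $R_{\rho'}(\Omega)$ into $\mathbb T\times\Omega^+_{\rho'}$.

We next construct $S:\mathbb T\times\Omega^-\to R_\rho(\Omega)$. Let $H$ be the function that is linear on each lattice triangle, equals 1 at the origin, and vanishes on the rest of $\Lambda$. It is 2-Lipschitz and vanishes outside the open unit disc.

Choose $0<\zeta<1/8$ so small that $W$ contains the closed disc of radius $2\zeta$, and $C>\rho$ within $2\zeta$ of the origin and of the six unit lattice vectors. Take a finite partition of unity $(\chi_i)$ on $\mathbb T$, with each $\chi_i$ supported within $\zeta$ of a point $p_i$, and the $p_i$ distinct. Given $(p,y)$, assign to each location $x$ of phase $p_i$ the weight

$$\chi_i(p)\max\{H(y-x)-\tfrac14,\,0\}.$$

For fixed $i$, the values $H(y-x)$ are barycentric coordinates, so one is at least $1/3$. The total weight is therefore positive.

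A location $x$ of positive weight satisfies $|x-y|<1$, so it lies in $\Omega$. It is within $\zeta$ of a point $x'$ of phase $p$, and $H(y-x')>\frac14-2\zeta>0$. All such $x'$ are vertices of a single triangle of the lattice $p+\Lambda$. By the choice of $\zeta$, the locations of positive weight form a simplex of $R_\rho(\Omega)$.

Let $S(p,y)$ be the point of this simplex given by the normalized weights. Locally only finitely many vertices occur, so $S$ is continuous. The point $(\Phi,\bar x)(S(p,y))$ has phase within $\zeta$ of $p$ and position in the unit disc about $y$. A straight-line homotopy joins this composite to the inclusion. ∎

**Proof of Theorem 2(b).** Since $K\le E$, the projection $\pi(q,y)=y$ is a simplicial map $\widetilde X_\rho\to P_\rho(\Omega)$. By Lemma 4, the maps $(q,y)\mapsto(uq,y)$ preserve adjacency. The subcomplex spanned by $\{0\}\times\Omega$ is $P_\rho(\Omega)$, so Lemma 1 shows that $\pi$ is a homotopy equivalence. The equivariant map $(q,\pi):\widetilde X_\rho\to\mathbb R^2\times P_\rho(\Omega)$ is then a homotopy equivalence too. It descends to

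$$X_\rho\xrightarrow{\ \simeq\ }\mathbb T\times P_\rho(\Omega),\qquad\rho_0\le\rho<1,\tag{6}$$

compatibly with changes of $\rho$.

It remains to compare $X_\rho$ with its subcomplex $R_\rho(\Omega)$. For each $(p,y)$, choose a location $\nu(p,y)\in\Omega$ of phase $p$ within $h$ of $y$, with $\nu([x],x)=x$.

The quantity $\arccos K$ is the angle between the unit vectors $F(p,y)$ in $L^2$, so it obeys the triangle inequality. Eq. 3 and the bound $\cos s\le e^{-s^2/2}$ on $[0,\pi]$ give $\arccos E(y)\le\kappa\epsilon|y|$. Hence $\nu$ moves each vertex by an angle of at most $\eta$, and it defines a simplicial map $X_{\cos\alpha}\to R_{\cos(\alpha+2\eta)}(\Omega)$.

This map restricts to the inclusion on $R_{\cos\alpha}(\Omega)$. As a map into $X_{\cos(\alpha+2\eta)}$, it is contiguous to the inclusion. Combining these facts with Eq. 6 gives the stated maps. ∎

**Proof of the Corollary.** The condition $\alpha>\kappa\epsilon$ gives $\cos\alpha<E(1)=C(1)$, so Theorem 2(a) applies. In **P1**, the set $\Omega^-$ is nonempty. In **P2**, it contains a circle around the center, while $\Omega^+_{\cos\alpha'}$ omits the center. The lower bounds follow from the Künneth formula.

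If $\alpha'\ge\alpha+2\eta$, Theorem 2(b) bounds $\beta_n$ by the $n$th Betti number of $\mathbb T\times P_{\cos\alpha}(\Omega)$. In **P1**, we shrink $\Omega$ linearly to one of its points. As $E(uy)\ge E(y)$ for $0\le u\le1$, Lemma 1 makes $P_{\cos\alpha}(\Omega)$ contractible.

In the balanced case of **P2**, nearest-point projections onto shrinking concentric discs retract $\Omega$ onto its inner circle without increasing distances, so Lemma 1 applies again. On that circle, a chord of length $D(\cos\alpha)$ subtends less than a third of the circumference. The Vietoris–Rips complex of a circle at any such positive scale is homotopy equivalent to the circle [15]. ∎

**Sharpness of the threshold.** The value $1/3$ cannot be lowered for all variabilities at once. If $\sigma_\theta=0<\sigma_\lambda$, then $C\to1/3$ along each lattice axis. For $\rho<1/3$, any loop in $R_\rho(\mathbb R^2)$ with vertices on an axis is coned off by a distant point of that axis.

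**Other tuning curves.** Consider any continuous, $\Lambda$-periodic, sixfold symmetric ratemap with a fraction $w>0$ of its variance in the three fundamental waves. By Fourier expansion, its correlation is $C^*=wC+(1-w)C'$, with $C'\le1$. Hence $C^*>1-2w/3$ forces $C>1/3$, and $\Phi$ is defined at these thresholds. The proof of Theorem 2(a) applies to $C^*$, with $\rho_0=1-2w/3$ and $D(\rho)=\sup\{|x|:C^*(x)>\rho\}$.

### 4.5 Finite populations

Each $G_i$ has range $J=[-\sqrt6/2,\sqrt6]$, an interval of length less than 4.

**Proof of Theorem 3(a).** The terms $\frac12(G_i(x)-G_i(x'))^2$ lie in $[0,7]$. For fixed $x,x'$, Hoeffding's inequality bounds the probability that $|C_N(x,x')-C(x-x')|>\delta/2$ by $2e^{-N\delta^2/98}$.

The Lipschitz constant of $C_N$ is at most a fixed multiple of $N^{-1}\sum_i|1+z_i|$. By the law of large numbers, this is bounded by a constant with probability tending to one. The function $C$ is also Lipschitz. It thus suffices to control pairs from a net whose mesh is independent of $N$.

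There are $O(e^{4\gamma_1N})$ such pairs. With $\gamma_1=\delta^2/400$, a union bound gives $|C_N(x,x')-C(x-x')|\le\delta$ throughout the disc. ∎

**Proof of Theorem 3(b).** Partition $\mathbb T$ into $L\ge2$ pieces of equal area, on each of which $\sqrt6\,c$ varies by at most $\delta/8$. This partitions $\mathbb T^N$ into $L^N$ boxes. Consider the locations $x_n=nN$ on the real axis, for $1\le n\le L^{3N}$. They lie in the required disc if $\gamma_2=1+3\log L$. At each location, the vector $\xi_n=\big([(1+z_i)x_n+\phi_i]\big)_{i\le N}$ is uniform on $\mathbb T^N$.

For $n\ne n'$, the difference $\xi_n-\xi_{n'}$ is independent of $\xi_{n'}$, and its coordinates are independent wrapped Gaussians. Let $\sigma=\min(\sigma_\lambda/\lambda,\sigma_\theta)$. By Fourier series, each coordinate has density at most $1+\omega_N$ relative to the uniform law, where

$$\omega_N=\sum_{k\ne0}e^{-\sigma^2N^2|k|^2/2}=O\big(e^{-\sigma^2\kappa^2N^2/2}\big)$$

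and the sum is over the reciprocal lattice.

The number of visits to a given box has mean $L^{2N}$. By Chebyshev's inequality, the box is missed with probability at most $L^{-2N}+(1+\omega_N)^N-1$. A union bound shows that every box is visited with probability tending to one.

On this event, each $v\in J^N$ is within $\delta/8$, in every coordinate, of the population vector at some location $\nu(v)\in\Omega$. Let $d$ be Euclidean distance divided by $\sqrt N$, and let $Y$ be the flag complex on $J^N$ with adjacency $1-d^2/2>\rho$. The cube is convex, so $Y$ is contractible by Lemma 1.

Replacing one or both of two points by their approximations changes $d$ by at most $\delta/4$. Since $d\le4$ on the cube, it changes $d^2/2$ by at most $\delta$. We obtain simplicial maps

$$R^N_\rho(\Omega)\xrightarrow{(G_1,\dots,G_N)}Y\xrightarrow{\ \nu\ }R^N_{\rho-\delta}(\Omega),$$

whose composite is contiguous to the inclusion. The inclusion is therefore null-homotopic. ∎
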